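# Treatment Effects without an Outcome Model: Interactive Fixed Effects in the Timing of Adoption

Claude

*Autonomous unpublished manuscript*

**Abstract.** Callaway and Tsyawo (2023) use variation in treatment timing to identify treatment effects when untreated outcomes follow a linear interactive fixed effects model. We show that timing can identify these effects with no model for outcomes, if the interactive fixed effects are instead in the hazard of adoption. The factors, their number and the distribution of the bounded loadings are unknown, and the loadings may be related to outcomes in any way. We require no anticipation, exact adoption dates that are followed beyond the outcome date, a finite-dimensional rank condition on pre-treatment variables, and enough variation in the factors after the outcome date. With one factor, the last condition asks only that some units adopt later. With several, we prove that it holds almost surely for Brownian factors. Under these conditions the counterfactual distribution of every treated group is identified. If variances are finite and the number of factors is known, average effects can be estimated with error $O_p(n^{-1/2+\eta})$ for every $\eta>0$, at each fixed distribution. For bounded data and a known bound on the constants of the model, we give a confidence interval that has finite-sample coverage and shrinks at this rate. In general, no valid interval shrinks at rate $n^{-1/2}$.

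## 1 Introduction

Panel data methods for policy evaluation usually begin with a model for untreated potential outcomes such as

$$Y_{it}(0)=h_t(\xi_i,e_{it}),\tag{1}$$

where $\xi_i$ is unobserved heterogeneity that also affects when unit $i$ is treated. With few periods, the next step is to restrict $h_t$ or the serial dependence of $e_{it}$. Difference-in-differences makes $h_t$ additive. Callaway and Tsyawo (2023) allow

$$Y_{it}(0)=\theta_t+\eta_i+\lambda_i'F_t+e_{it},\tag{2}$$

and show that, under staggered adoption, the groups that are not yet treated supply the moment conditions needed to handle $\lambda_i'F_t$. They stress that economic theory seldom delivers linearity, and they suggest that their use of timing should extend to other models. This raises the question of whether variation in timing can identify treatment effects in (1) itself.

If outcomes and selection are both unrestricted, the counterfactual is arbitrary. We therefore leave outcomes alone and move the factor structure to selection. Unit $i$ adopts at date $s$ with hazard

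$$\lambda_i'F(s).\tag{3}$$

The $R$ factors $F(s)$ are common shocks to the incentive to adopt, such as prices or subsidies. The loadings $\lambda_i$ describe how unit $i$ responds to them. Neither is observed. With $R=1$ this is the mixed proportional hazard model. With identical loadings it is the assumption that timing is random.

We obtain three results. All of them use exact adoption dates, bounded loadings, no anticipation, a rank condition on pre-treatment variables, and a condition on variation in the factors.

1. **Identification.** The distribution of $Y_{it}(0)$ is identified for every treated group, without knowledge of $R$ (Theorem 1). Neither $h_t$, nor the dimension of $\xi_i$, nor the serial dependence of $e_{it}$ is restricted.
2. **Nearly parametric estimation.** For given $R$, an error $\epsilon$ in the observed moments causes an error of order at most $\epsilon^{1-\eta}$ in the counterfactual, for every $\eta>0$ (Theorem 2). This gives estimators and confidence intervals that converge at rate $n^{-1/2+\eta}$ (Theorem 3). Valid intervals cannot in general attain $\eta=0$ (Theorem 4).
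3. **The condition on the factors.** For $R\ge2$ the cumulative factors trace out only a curve in $\mathbb R^R$, and we need this curve to control analytic functions of $R$ variables. We prove that it almost surely does when the factors move like Brownian motion (Proposition 1).

The idea is as follows. Among units that are still untreated at date $s$, add up the pre-treatment variables and the untreated outcome. As $s$ varies, these totals move on an $R$-dimensional surface. Under (2) the surface is a linear subspace, and later adopters reveal which one. Under (3) it is curved, but it is the image of an entire function. Later adopters reveal this surface too, and the pre-treatment variables locate the earlier adopters on it.

The results have limits. The loadings are fixed over time, so the hazard cannot react freely to each new outcome shock. Our rates hold at each fixed distribution, with constants that are not explicit and may be large. The estimator solves an infinite-dimensional fitting problem, for which we provide no algorithm or simulations.

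### Related Work

Our use of later adopters comes from Callaway and Tsyawo (2023). Callaway and Karami (2023) and Arkhangelsky and Samkov (2024) also study linear factor models for outcomes. Freyberger (2018) and Ishimaru (2026) allow nonlinear outcome models in short panels, but need the shocks to be independent across periods or blocks of periods. Proximal methods (Miao, Geng and Tchetgen Tchetgen, 2018) need a bridge function and a completeness condition. Our pre-treatment variables satisfy only a matrix rank condition, and they may affect later outcomes directly.

A second literature models assignment. Athey and Imbens (2022) take adoption dates to be random. Shaikh and Toulis (2021) use a Cox model in observed covariates. Arkhangelsky and Imbens (2022) condition on a sufficient statistic for the heterogeneity. Abbring and van den Berg (2003) allow unobserved heterogeneity in a mixed proportional hazard for treatment, but impose such a model on the outcome as well. Analyticity of Laplace transforms is a standard tool in that duration literature.

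The closest idea is that of Eckles, Ignatiadis, Wager and Wu (2020). They use noise of *known* distribution in a running variable to balance a latent confounder. The adoption date can be seen as such a running variable. For one known factor, our problem reduces to theirs in spirit and to the extrapolation of an entire function (see Batenkov, Demanet and Mhaskar, 2019). We claim no novelty for that case. What is new, to our knowledge, is that the assignment mechanism is unknown and has any finite number of factors, and that this does not change the exponent of the rate.

Our proofs use classical pluripotential theory. Diederich and Fornæss (1982) constructed a smooth curve that is not pluripolar, and Coman, Levenberg and Poletsky (2005) showed that certain quasianalytic graphs are pluripolar. Our argument for random curves borrows the use of doubling indices from Logunov and Malinnikova (2018), and a branching recursion from Chayes, Chayes and Durrett (1988).

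## 2 Identification

**Notation.** Adoption takes place in continuous time and is recorded until date $\mathcal T$. The outcome is measured at a date $t\in(0,\mathcal T)$. The vector $Z_i\in\mathbb R^J$ is measured before anyone adopts. It may contain a constant, covariates and functions of pre-treatment outcomes. We write $|\cdot|$ for the Euclidean norm.

**Assumption 1 (Staggered Adoption).** *Unit $i$ becomes treated at a date $G_i>0$ and stays treated. We set $G_i=\infty$ if it has not adopted by $\mathcal T$.*

**Assumption 2 (No Anticipation).** *If $G_i>t$, then $Y_{it}=Y_{it}(0)$.*

**Assumption 3 (Observed Data).** *The vectors $(Z_i,Y_{it},G_i)$, $i=1,\dots,n$, are iid, and $Z$, $Y_t$ and $Y_t(0)$ are integrable.*

Only adoption dates, and not outcomes, need to be recorded after $t$.

### 2.1 Parameters of Interest

A group is an interval of adoption dates. Fix $0\le a<b\le t$ with $p:=\mathrm P(a<G\le b)>0$, and define

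$$ATT:=\mathbb E[Y_t-Y_t(0)\mid a<G\le b].$$

Event studies and overall effects are weighted averages of such parameters. Let $W=Y_t(0)$, and define

$$X(s):=\mathbb E[Z\,\mathbf 1\{G>s\}],\qquad M(s):=\mathbb E[W\,\mathbf 1\{G>s\}].$$

The data reveal $X$ on $[0,\mathcal T]$, but they reveal $M$ only on $[t,\mathcal T]$. With $\mu:=\mathbb E[Y_t\mathbf 1\{a<G\le b\}]$,

$$ATT=\frac{\mu-M(a)+M(b)}{p}.\tag{4}$$

The task is therefore to recover $M$ before $t$. Replacing $W$ by $\mathbf 1\{Y_t(0)\le y\}$ gives the counterfactual distribution in the same way.

### 2.2 Identifying Group-Time Average Treatment Effects

**Assumption 4 (Interactive Fixed Effects in the Hazard).** *There are a bounded random vector $\lambda\in\mathbb R^R$ and an integrable function $F:[0,\mathcal T]\to\mathbb R^R$, with $\lambda'F(s)\ge0$, such that for $s\in[0,\mathcal T]$*

$$\mathrm P(G>s\mid\lambda,Z,Y_t(0))=\exp\{-\lambda'\Lambda(s)\},\qquad \Lambda(s):=\int_0^sF(v)\,dv.$$

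As is usual in short panels, we condition on the realized factors. Assumption 4 does not restrict the joint distribution of $(\lambda,Z,Y_t(0))$ beyond the bound on $\lambda$ and the sign of the hazard. It implies

$$X(s)=A(\Lambda(s)),\qquad M(s)=B(\Lambda(s)),\tag{5}$$

where $A(z):=\mathbb E[Ze^{-\lambda'z}]$ and $B(z):=\mathbb E[We^{-\lambda'z}]$. Both functions are entire on $\mathbb C^R$. All of $A$, $B$ and $\Lambda$ are unknown.

#### 2.2.1 Baseline Case with One Interactive Fixed Effect

Let $R=1$, $Z=1$, $F\geq0$ and $0\le\lambda\le\bar\lambda$. Then $X(s)$ is the share of units still untreated at $s$.

Suppose first that $\Lambda$ is known. For $x\ge0$ we have $|B^{(k)}(x)|\le\bar\lambda^k\mathbb E|W|$. A polynomial in $\Lambda(s)$ fitted through $k$ distinct values after $t$ therefore predicts $M$ before $t$ with error at most $\mathbb E|W|\,(\bar\lambda\Lambda(\mathcal T))^k/k!$.

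In fact $\Lambda$ is unknown, and the distribution of $G$ cannot separate it from the distribution of $\lambda$ (compare Elbers and Ridder, 1982). However, we can eliminate it from (5):

$$M(s)=B\circ A^{-1}(X(s)).$$

If some units adopt between $t$ and $\mathcal T$, the analytic function $B\circ A^{-1}$ is observed on an interval. This determines it, and hence $ATT$.

Two difficulties remain. First, $B\circ A^{-1}$ generally has complex singularities. Extrapolating a function that is only known to be analytic on a fixed neighborhood turns an error $\epsilon$ into $\epsilon^\gamma$, where $\gamma$ may be small (Trefethen, 2020). Second, with several factors the data lie on a curve and not on an open set. The next section deals with both.

#### 2.2.2 General Case

**Assumption 5 (Rank Condition).** *The $J\times R$ matrix $\mathbb E[Z\lambda'\mid G>s]$ has rank $R$ for every $s\in[0,\mathcal T]$.*

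With one nonnegative, nonzero loading, $Z=1$ suffices. The condition also holds if $\mathbb E[Z\mid\lambda]=\Pi\lambda$, where $\Pi$ has rank $R$ and $\mathbb E[\lambda\lambda']$ is nonsingular.

A subset of $\mathbb C^R$ is *pluripolar* if some plurisubharmonic (psh) function, not identically $-\infty$, equals $-\infty$ on it. The leading example is the zero set of an analytic function $f\not\equiv0$, for which the psh function is $\log|f|$.

**Assumption 6 (Variation in the Factors).** *The set $\Lambda([t,\mathcal T])\subset\mathbb C^R$ is not pluripolar.*

Callaway and Tsyawo rule out linear relations among the loadings of the comparison groups. Assumption 6 is a nonlinear counterpart, which rules out analytic relations among the cumulative factors after $t$. For $R\geq2$ it fails if a factor switches off after $t$, or if $F$ is analytic in time there. The following result shows that it holds for factors driven by new shocks.

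**Proposition 1.** *Suppose that Assumption 4 holds.*

*(i) If $R=1$ and $\mathrm P(t<G\le\mathcal T)>0$, then Assumption 6 holds.*

*(ii) Let $F$ be drawn at random. Suppose that, on some interval $[s_0,s_1]\subset[t,\mathcal T]$, the law of $F(\cdot)-F(s_0)$ is absolutely continuous with respect to that of an $R$-dimensional Brownian motion with nonsingular covariance. Then Assumption 6 holds almost surely. The same is true if $F_1\equiv1$ and the other $R-1\geq 1$ factors satisfy this condition.*

Part (ii) allows bounded drifts, and conditioning on an event of positive probability such as staying positive.

We now isolate the structure that the proofs use. For an integer $\kappa\ge1$, let $\mathcal C^R_\kappa$ be the set of pairs $(H,\Lambda)$ with these properties:

- $H=(A,B):\mathbb C^R\to\mathbb C^J\times\mathbb C$ is entire, is real on $\mathbb R^R$, and satisfies $|H(z)|\le\exp\{(2+|z|)^\kappa\}$.
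- $\Lambda:[0,\mathcal T]\to\mathbb R^R$ is continuous and satisfies $|\Lambda(s)|\le\kappa$.
- The Jacobian $DA$ satisfies $|DA(\Lambda(s))v|\ge|v|/\kappa$ for all $s$ and $v$.

These sets increase with $\kappa$. We call $(H,\Lambda)$ a *representation* of $(X,M)$ if (5) holds.

**Lemma 1.** *Under Assumptions 1–5, $(X,M)$ has a representation in $\mathcal C^R_\kappa$ for some $\kappa$, whose path is the cumulative factor $\Lambda$.*

**Theorem 1 (Identification).** *Suppose that Assumptions 1–6 hold. Let another data generating process satisfy Assumptions 1–5, with any number $\tilde R$ of factors, and let it produce the same distribution of $(Z,Y_t,G)$. Then it has the same distribution of $Y_t(0)$ given $a<G\le b$, and the same $ATT$. Moreover, $\tilde R\ge R$.*

The theorem does not recover the factors or the distribution of the loadings, and it does not need to.

Analytic continuation is often too unstable to be useful. The next result shows that here it is almost Lipschitz. Measure how well a candidate fits the *observed* moments by

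$$d(H,\Lambda):=\max\Big\{\sup_{s\in[0,\mathcal T]}|A(\Lambda(s))-X(s)|,\ \sup_{s\in[t,\mathcal T]}|B(\Lambda(s))-M(s)|\Big\}.$$

**Theorem 2 (Stability).** *Suppose that Assumptions 1–6 hold. For every $\kappa$ and every $\eta\in(0,1)$ there is a constant $C$, depending also on $(X,M)$, such that every $(H,\Lambda)\in\mathcal C^R_\kappa$ satisfies*

$$\sup_{s\in[0,\mathcal T]}|B(\Lambda(s))-M(s)|\le C\,d(H,\Lambda)^{1-\eta}.$$

The proof measures the gap between two surfaces, using the parameter of one of them. This gap is holomorphic on ever larger parts of $\mathbb C^R$ minus a hypersurface. Such a hypersurface is removable for psh functions that are bounded above. Liouville's theorem then prevents the gap from being polynomially larger than it is on the observed curve.

### 2.3 Additional Discussion

**Remark 1 (Outcome Models).** The proofs of Theorems 1–3 use Assumptions 4 and 5 only through the existence of a representation. Model (2) also provides one. Suppose that $\mathbb E[e_\tau\mid G]=0$ in every period $\tau$, and that $G$ has no atoms in $[0,\mathcal T]$. Let $Z$ contain a constant and the pre-treatment outcomes. Then $(X(s),M(s))$ is a linear function of the continuous path $\mathbb E[(1,\eta,\lambda')'\mathbf 1\{G>s\}]$. The condition on $DA$ becomes the usual rank condition on pre-treatment factors. If this path satisfies Assumption 6, Theorems 2 and 3 apply, with $R$ equal to its dimension. Thus one procedure covers interactive fixed effects in either outcomes or adoption. When (2) is known to hold, the estimator of Callaway and Tsyawo needs less variation and converges at rate $n^{-1/2}$.

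**Remark 2 (Other Adoption Models).** The exponential form is not essential. Let $\mathrm P(G>s\mid\xi,Z,Y_t(0))=S(\xi,\Lambda(s))$, where $\xi$ has any dimension and $\Lambda$ is continuous. Suppose that the unknown functions $S(\xi,\cdot)$ are entire, real on $\mathbb R^R$, and obey a common bound $\exp\{(2+|z|)^\kappa\}$. Then $H(z)=\mathbb E[(Z,W)S(\xi,z)]$ gives a representation, provided that $DA$ has full column rank along the path. For example, cumulative hazards that are unit-specific polynomials in one unknown baseline, with bounded degree and coefficients, count as a single factor.

**Remark 3 (Finitely Many Groups).** If adoption dates are recorded only on a grid, we obtain bounds. With one factor, their width falls faster than any geometric rate in the number of comparison groups.

**Proposition 2.** *Suppose that Assumptions 1–5 hold with $R=J=1$ and $Z=1$. Fix $\kappa$ and $\rho\in(0,1)$. There is a constant $C$ with the following property. Let $\mathcal S\subset[0,\mathcal T]$ be a finite set that contains $0$ and $\mathcal T$, and let $X$ take $K$ distinct values on $\mathcal S\cap[t,\mathcal T]$. If $(H,\Lambda)\in\mathcal C^1_\kappa$ matches $X$ on $\mathcal S$ and matches $M$ on $\mathcal S\cap[t,\mathcal T]$, then $|B(\Lambda(s))-M(s)|\le C\rho^K$ for all $s\in\mathcal S$.*

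### 2.4 Estimation

Let $\hat X$, $\hat M$, $\hat\mu$ and $\hat p$ be sample analogues, with $\hat M$ defined on $[t,\mathcal T]$. Let $\hat d$ be $d$ with $(\hat X,\hat M)$ in place of $(X,M)$.

For a point estimate, set $\epsilon_n=n^{-1/2}\log n$. Find the smallest $\kappa$ for which some member of $\mathcal C_\kappa^R$ has $\hat d\le\epsilon_n$, and choose any such member $(\hat H,\hat\Lambda)$. Define

$$\widehat{ATT}:=\frac{\hat\mu-\hat B(\hat\Lambda(a))+\hat B(\hat\Lambda(b))}{\hat p}.$$

Set the estimate to zero if there is no such member or if $\hat p=0$.

For a confidence interval, fix $\kappa$ and set

$$c_n:=n^{-1/2}\Big(\sqrt{\pi/2}+\sqrt{\tfrac12\log\{(J+3)/\alpha\}}\Big).$$

Let $CI_n$ be the convex hull of the values $\{\mu'-B(\Lambda(a))+B(\Lambda(b))\}/p'$. Here $(H,\Lambda)$ ranges over the members of $\mathcal C^R_\kappa$ with $\hat d\le\sqrt J\,c_n$, and $(\mu',p')$ ranges over the pairs with $|\mu'-\hat\mu|\le c_n$, $|p'-\hat p|\le c_n$ and $p'>0$. Probabilities are understood as inner or outer probabilities where measurability is in question.

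**Theorem 3 (Estimation and Inference).**

*(i) Suppose that Assumptions 1–6 hold, that $R$ is known, and that $Z$ and $Y_t$ have finite variances. Then $\widehat{ATT}-ATT=O_p(n^{-1/2+\eta})$ for every $\eta>0$. If instead $R$ is unknown but a valid $\kappa$ is known, the same rate is obtained by using the smallest number of factors that fits within $\epsilon_n$.*

*(ii) Suppose that Assumptions 1–5 hold, that the representation lies in $\mathcal C^R_\kappa$, and that $Y_t$ and the components of $Z$ lie in $[0,1]$. Then $\mathrm P(ATT\in CI_n)\ge1-\alpha$ for every $n$. If Assumption 6 also holds, the length of $CI_n$ is $O_p(n^{-1/2+\eta})$ for every $\eta>0$.*

Coverage is uniform over the class and does not require Assumption 6. The statement about length is pointwise. Some loss relative to $n^{-1/2}$ is unavoidable, even if the factors are known.

**Theorem 4 (Lower Bound).** *Fix $R$, $\alpha<1/2$, and continuous factors $F$ with strictly positive components. There are $\kappa$, $c>0$ and a distribution $P_0$ with $J=R$ and these factors, satisfying the conditions for coverage in Theorem 3(ii), such that the following holds. Any interval that has coverage $1-\alpha$ under all distributions with these factors that satisfy those conditions has length at least*

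$$n^{-1/2}\exp\{c\log n/\log\log n\}$$

*with $P_0$-probability at least $1-2\alpha-o(1)$.*

## 3 Conclusion

Variation in treatment timing can replace a model for untreated outcomes. When adoption follows an interactive fixed effects hazard with bounded loadings, and the rank and variation conditions hold, later adopters identify the counterfactual distribution of earlier ones. With a known number of factors and finite variances, average effects can be estimated at a nearly parametric rate, although the assignment mechanism is unknown. Three questions remain open here: whether this rate holds uniformly, what the exact subpolynomial loss is, and how best to compute the estimator.

## Appendix A: Theoretical Results

We use the following standard facts; see Klimek (1991) and Hörmander (1994). A domain is a connected open set, and $u^*$ denotes upper semicontinuous regularization.

**(F1)** Countable unions of pluripolar sets are pluripolar. Biholomorphic maps between open sets preserve pluripolarity. A holomorphic function on a domain that vanishes on a non-pluripolar set vanishes identically. A nondegenerate real interval is not pluripolar in $\mathbb C$.

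**(F2)** Let $u_j\le0$ be psh on a domain, and let $v=\lim_k(\sup_{j\ge k}u_j)^*$. Then $v$ is psh or identically $-\infty$. It equals $\limsup_ju_j$ outside a pluripolar set (Bedford and Taylor, 1982). If $v\le c$ everywhere, then $\limsup_j\sup_{\mathcal K}u_j\le c$ for every compact subset $\mathcal K$ (Hartogs' lemma).

**(F3)** The complement in $\mathbb C^R$ of the zero set of a nonzero entire function is connected. Every psh function on it that is bounded above is constant.

**(F4)** A sequence of psh functions $u_j\le0$ on a domain either tends to $-\infty$ locally uniformly, or has a subsequence that converges in $L^1_{loc}$ to a psh function.

**(F5)** Let $u\not\equiv-\infty$ be psh on a domain. Its supremum over a polydisc with fixed center is a nondecreasing convex function of the logarithms of the radii. Its Lelong number is $\nu(z)=\lim_{r\to0}(\sup_{|w-z|<r}u(w))/\log r$. For each $c>0$, the set $\{\nu\ge c\}$ is a proper analytic subset (Siu, 1974).

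**Proof of Lemma 1.** Equation (5) follows from iterated expectations. If $|\lambda|\le\bar\lambda$, then $H$ is entire and $|H(z)|\le\mathbb E|(Z,W)|\,e^{\bar\lambda|z|}$. Also,

$$DA(\Lambda(s))=-\mathrm P(G>s)\,\mathbb E[Z\lambda'\mid G>s].$$

This matrix is continuous in $s$ and has rank $R$, so its smallest singular value is bounded away from zero. All the requirements therefore hold for large $\kappa$. ∎

**Lemma 2.** *Let $(H,\Lambda)\in\mathcal C_\kappa^R$, with $\Lambda([t,\mathcal T])$ not pluripolar, and let $(\tilde H,\tilde\Lambda)\in\mathcal C_{\tilde\kappa}^{\tilde R}$. Suppose that $\tilde A\circ\tilde\Lambda=A\circ\Lambda$ on $[0,\mathcal T]$ and that $\tilde B\circ\tilde\Lambda=B\circ\Lambda$ on $[t,\mathcal T]$. Then $\tilde B\circ\tilde\Lambda=B\circ\Lambda$ on $[0,\mathcal T]$, and $\tilde R\ge R$. If $\tilde R=R$, then $\tilde\Lambda([t,\mathcal T])$ is not pluripolar.*

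*Proof.* Write $X=A\circ\Lambda$ and fix $s$. Since $D\tilde A(\tilde\Lambda(s))$ is injective, there is a holomorphic map $\pi_s$, defined near $X(s)$, such that $\pi_s\circ\tilde A$ is the identity on an open neighborhood $\tilde V_s$ of $\tilde\Lambda(s)$. Choose a ball $V_s$ around $\Lambda(s)$ on which $A$ is an injective immersion and on which $\psi_s:=\pi_s\circ A$ is defined. Choose a relatively open interval $I_s\ni s$ with $\Lambda(I_s)\subset V_s$ and $\tilde\Lambda(I_s)\subset\tilde V_s$. Then

$$\psi_s(\Lambda(s'))=\tilde\Lambda(s')\qquad\text{for }s'\in I_s.$$

Call a date $s'$ *good* if there is a holomorphic map $\psi$ near $\Lambda(s')$ with $\psi(\Lambda(s'))=\tilde\Lambda(s')$ and $\tilde H\circ\psi=H$.

Suppose that some $s'\in I_s$ is good. Near $\Lambda(s')$ we have $\psi=\pi_s\circ\tilde A\circ\psi=\psi_s$. By the identity theorem, $\tilde H\circ\psi_s=H$ on $V_s$, so every date in $I_s$ is good. The set of good dates is therefore both open and closed.

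Finitely many $I_s$ cover $[0,\mathcal T]$. By (F1), for one of them the set $\Lambda(I_s\cap[t,\mathcal T])$ is not pluripolar. The map $\tilde H\circ\psi_s-H$ vanishes on this set, and hence on $V_s$. So some date is good, and thus all dates are. This proves the first claim.

For this $s$, the identity $A=\tilde A\circ\psi_s$ shows that $\psi_s$ is an injective immersion. Hence $\tilde R\ge R$. If $\tilde R=R$, then $\psi_s$ is biholomorphic onto its image, and the last claim follows from (F1). ∎

**Proof of Theorem 1.** Take $W=\mathbf 1\{Y_t(0)\le y\}$. By Lemma 1 both processes have representations. By Assumption 2 they share $X$ on $[0,\mathcal T]$ and $M$ on $[t,\mathcal T]$. Lemma 2 gives $\tilde R\ge R$ and shows that they share $M$ everywhere. They therefore share

$$\mathrm P(Y_t(0)\le y\mid a<G\le b)=\{M(a)-M(b)\}/p$$

for every $y$, and so they share $ATT$. ∎

**Lemma 3.** *Let $(H_j,\Lambda_j)\in\mathcal C^R_\kappa$, and suppose that $A_j\circ\Lambda_j$ converges uniformly to a continuous function $X$. Then, along a subsequence, $H_j\to H_*$ locally uniformly and $\Lambda_j\to\Lambda_*$ uniformly, where $(H_*,\Lambda_*)\in\mathcal C^R_\kappa$.*

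*Proof.* Montel's theorem gives the convergence of $H_j$. Cauchy's estimates bound the second derivatives of $A_j$ uniformly on $\{|z|\le\kappa+1\}$. Hence there is an $r>0$, depending on neither $j$ nor $s$, such that

$$|z-\Lambda_j(s)|\le2\kappa\,|A_j(z)-A_j(\Lambda_j(s))|\qquad\text{whenever }|z-\Lambda_j(s)|\le r.$$

Let $\omega$ be the modulus of continuity of $X$, and let $\delta_j=\sup|A_j\circ\Lambda_j-X|$. Suppose that $2\kappa\{\omega(h)+2\delta_j\}<r$. Being continuous, $\Lambda_j$ cannot reach distance $r$ from $\Lambda_j(s)$ within time $h$. Therefore

$$|\Lambda_j(s')-\Lambda_j(s)|\le2\kappa\{\omega(h)+2\delta_j\}\qquad\text{for }|s'-s|\le h.$$

Since $\delta_j\to0$ and each $\Lambda_j$ is continuous, the sequence is equicontinuous, and the Arzelà–Ascoli theorem applies. The conditions that define $\mathcal C^R_\kappa$ pass to the limit. ∎

**Proof of Theorem 2.** Suppose that the claim fails. Then there are $(H_j,\Lambda_j)\in\mathcal C^R_\kappa$ with

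$$e_j:=\sup_{[0,\mathcal T]}|B_j\circ\Lambda_j-M|>j\,d_j^{1-\eta},\qquad d_j:=d(H_j,\Lambda_j).$$

The $e_j$ are bounded, so $d_j\to0$. By Lemma 2, $d_j>0$.

*Step 1: a limit.* Pass to the subsequence given by Lemma 3. The limit satisfies $d(H_*,\Lambda_*)=0$. By Lemma 2, $B_*\circ\Lambda_*=M$ on all of $[0,\mathcal T]$, and $\mathcal E:=\Lambda_*([t,\mathcal T])$ is not pluripolar. Put $\mathcal E_0:=\Lambda_*([0,\mathcal T])$.

*Step 2: the gap between the surfaces.* Let a prime denote transposition without conjugation, and define

$$\Omega:=\{w\in\mathbb C^R:\det(DA_*(w)'DA_*(w))\ne0\},\qquad\Xi(w):=(DA_*(w)'DA_*(w))^{-1}DA_*(w)'.$$

On $\mathcal E_0$ the Jacobian is real and injective, so $\mathcal E_0\subset\Omega$. The matrix $\Xi$ is holomorphic on $\Omega$, and $\Xi\,DA_*=I$.

Let $U\supset\mathcal E_0$ be a domain with compact closure in $\Omega$. There is an $r_U>0$ such that, for all large $j$ and all $w\in U$, the map

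$$z\mapsto z-\Xi(w)\{A_j(z)-A_*(w)\}$$

has derivative of norm at most $1/2$ on the closed ball of radius $r_U$ around $w$. The map moves $w$ by $o(1)$, uniformly on $U$. For large $j$ it is thus a contraction of that ball. Its fixed point $z_j(w)$ is holomorphic in $w$, being a uniform limit of holomorphic iterates. For every $z$ in the ball,

$$|z-z_j(w)|\le2\,|\Xi(w)\{A_j(z)-A_*(w)\}|.\tag{6}$$

In particular, $z_j(w)\to w$ uniformly on $U$. By uniqueness, the maps obtained from two choices of $U$ agree on the overlap for large $j$. Define

$$f_j(w):=B_j(z_j(w))-B_*(w).$$

On each such $U$, the function $f_j$ is holomorphic for large $j$ and tends to zero uniformly.

*Step 3: the gap along the path.* Apply (6) with $w=\Lambda_*(s)$ and $z=\Lambda_j(s)$. Since $A_*(w)=X(s)$, we get $|\Lambda_j(s)-z_j(w)|=O(d_j)$. The $B_j$ are uniformly Lipschitz on bounded sets, so

$$f_j(\Lambda_*(s))=B_j(\Lambda_j(s))-M(s)+O(d_j),$$

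uniformly in $s\in[0,\mathcal T]$. For large $j$ it follows that

$$\sup_{\mathcal E}|f_j|=O(d_j),\qquad\sup_{\mathcal E_0}|f_j|\ge d_j^{1-\eta}.\tag{7}$$

*Step 4: Liouville's theorem.* Let $u_j:=\log|f_j|/\log(1/d_j)$. On each $U$, this function is psh and nonpositive for large $j$. The domains $U$ exhaust $\Omega$, which is connected by (F3). The function $v$ in (F2) is therefore defined on all of $\Omega$, and $v\le0$. By (F3), $v$ is a constant, possibly $-\infty$.

By (7), $\limsup_ju_j\le-1$ on $\mathcal E$. Since $\mathcal E$ is not pluripolar, (F2) shows that $v=\limsup_ju_j$ at some point of $\mathcal E$. Hence $v\le-1$ everywhere. Hartogs' lemma now gives $\limsup_j\sup_{\mathcal E_0}u_j\le-1$. But (7) gives $\sup_{\mathcal E_0}u_j\ge-1+\eta$ for all large $j$, a contradiction. ∎

**Proof of Proposition 2.** For any candidate, $A$ is strictly monotone on the interval $\Lambda([0,\mathcal T])$. Its image contains $X(0)$ and $X(\mathcal T)$, and so contains the range of the monotone function $X$. Replacing $\Lambda$ by $A^{-1}\circ X$ keeps the candidate in $\mathcal C^1_\kappa$ and changes nothing on $\mathcal S$. We may therefore assume that $A\circ\Lambda=X$ everywhere.

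Suppose that there are candidates with errors larger than $j\rho^{K_j}$. The errors are bounded, so $K_j\to\infty$. Take the limit from Lemma 3, and define $\Omega$, $\mathcal E_0$ and $f_j$ as in the preceding proof. By (6), $z_j(\Lambda_*(s))=\Lambda_j(s)$ for large $j$.

Let $(A_0,B_0)$ be the true maps. The function $g:=B_0\circ A_0^{-1}\circ A_*$ extends holomorphically to a connected neighborhood of $\mathcal E_0$, and $g\circ\Lambda_*=M$. The functions $f_j+B_*-g$ have at least $K_j$ zeros in $\mathcal E_0$ and converge uniformly to $B_*-g$ near $\mathcal E_0$. By Hurwitz's theorem, $B_*=g$. Thus $f_j$ has at least $K_j$ zeros in $\mathcal E_0$, and $\sup_{\mathcal E_0}|f_j|\ge\rho^{K_j}$.

By (F4) and a diagonal argument, a subsequence of $K_j^{-1}\log|f_j|$ converges in $L^1_{loc}(\Omega)$ to a nonpositive subharmonic function. By (F3) the limit is constant, so the Laplacians converge weakly to zero. But each Laplacian is a positive measure with mass at least $2\pi$ on the compact set $\mathcal E_0$. This is a contradiction. ∎

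**Proof of Theorem 3.** Let $\Delta_n$ be the value of $\hat d$ at the true representation. Then $|d-\hat d|\le\Delta_n$ for every candidate. The functions $V\mathbf 1\{G>s\}$, indexed by $s$, form a Donsker class whenever $\mathbb EV^2<\infty$. Hence $\Delta_n=O_p(n^{-1/2})$.

(i) Let the true representation lie in $\mathcal C^R_{\kappa_0}$. With probability tending to one, $\Delta_n\le\epsilon_n$. On this event the selected candidate lies in $\mathcal C^R_{\kappa_0}$ and has $d\le2\epsilon_n$. Theorem 2 and (4) give the rate, because $\eta$ is arbitrary.

Now let $\kappa$ be known and $R$ unknown. For $R'<R$, the infimum of $d$ over $\mathcal C^{R'}_\kappa$ is positive. Otherwise Lemma 3 would produce a member with $d=0$, contrary to Lemma 2. So $R$ is selected with probability tending to one, and the same argument applies.

(ii) If $V\in[0,1]$, then $V\mathbf 1\{G>s\}=\int_0^1\mathbf 1\{V>v,G>s\}\,dv$. For each $v$, the Dvoretzky–Kiefer–Wolfowitz inequality (Massart, 1990) bounds the expected maximal deviation over $s$ by

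$$\int_0^\infty2e^{-2nx^2}dx=\sqrt{\pi/(2n)}.$$

The same bound then holds for $V\mathbf 1\{G>s\}$. By McDiarmid's inequality, the maximal deviation exceeds $c_n$ with probability at most $\alpha/(J+3)$. Apply this to the $J$ components of $\hat X$, to $\hat M$, to $\hat\mu$ and to $\hat p$. With probability at least $1-\alpha$, the true values satisfy all the constraints that define $CI_n$.

Every admitted candidate has $d\le\sqrt J\,c_n+\Delta_n$. Theorem 2 and (4) then bound the length. ∎

**Proof of Theorem 4.** Let $\lambda_1,\dots,\lambda_R$ be independent and uniform on $[1,2]$, and let $Z=(1,\lambda_2-1,\dots,\lambda_R-1)'$. Given $\lambda$, draw $G$ from Assumption 4. Independently, draw $Y_t(0)$ as a Bernoulli variable with mean $1/2+q(\lambda_1)$, where $|q|\le1/4$. Set treated outcomes to zero. The distribution $P_0$ has $q=0$.

The loadings remain independent given $G>s$. Hence

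$$\det\mathbb E[Z\lambda'\mid G>s]=\mathbb E[\lambda_1\mid G>s]\prod_{r\ge2}\mathrm{Var}(\lambda_r\mid G>s)>0.$$

One value of $\kappa$ therefore serves for all $q$.

Let $k=\lfloor\log n/(4\log\log n)\rfloor$, $m=k+1$, $\bar x=\Lambda_1(\mathcal T)$ and $\ell_s=\bar x-\Lambda_1(s)$. Note that $\ell_a>\ell_b\ge\ell_t>0$. For $j=0,\dots,k$, let $q$ equal $q_j$ on $[1+j/m,1+(j+1)/m)$, where

$$\sum_{j=0}^kq_jy^j=\epsilon\,(y-e^{-\bar x/m})^k,\qquad\epsilon:=n^{-1/2}m^{k-1}\ell_t^{-k}.$$

Then $|q_j|\le\epsilon2^k\to0$. The Laplace transform of $q$ is

$$L(x):=\int_1^2q(v)e^{-vx}dv=\epsilon\,(e^{-x/m}-e^{-\bar x/m})^k\int_1^{1+1/m}e^{-vx}dv.$$

By the mean value theorem, $L(x)$ lies between two positive constants times $\epsilon m^{-k-1}(\bar x-x)^k$ on $[0,\bar x]$. The constants do not depend on $n$. Differentiating shows in the same way that

$$|L(x)|+|L'(x)|=O(n^{-1/2}/m)\qquad\text{uniformly on }[\Lambda_1(t),\bar x].$$

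Let $L_0(x)=\int_1^2e^{-vx}dv$. For $s\in(t,\mathcal T]$, write $x=\Lambda_1(s)$ and $h=\sum_{r\ge2}\lambda_rF_r(s)\geq0$. Bayes' rule gives

$$\mathbb E[q(\lambda_1)\mid Z,G=s]=\frac{-F_1(s)L'(x)+hL(x)}{-F_1(s)L_0'(x)+hL_0(x)}=O(n^{-1/2}/m).$$

For $G=\infty$, the conditional mean is $L(\bar x)/L_0(\bar x)=0$. The law of $(Z,G)$ does not depend on $q$. So the chi-square divergence from $P_0$ is $o(1/n)$ per observation, and the total variation distance between the two samples tends to zero.

The perturbation changes $M(s)$ by $L(\Lambda_1(s))\prod_{r\ge2}L_0(\Lambda_r(s))$. Since $\ell_a>\ell_b$, the change at $a$ dominates the change at $b$ for large $n$. By (4), $ATT$ changes by at least a constant times

$$n^{-1/2}m^{-2}(\ell_a/\ell_t)^k.$$

For small $c>0$ and large $n$, this exceeds the stated bound. A valid interval contains both values of $ATT$ with $P_0$-probability at least $1-2\alpha-o(1)$. ∎

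## Appendix B: Additional Details about Variation in the Factors

This appendix proves Proposition 1. For a continuous path $\beta:[0,1]\to\mathbb R^q$ with $\beta(0)=0$, define the curve

$$\Gamma_\beta(s):=\Big(s,\int_0^s\beta(v)\,dv\Big)\in\mathbb C^{1+q}.$$

We show that this curve is almost surely not pluripolar when $\beta$ is a standard Brownian motion. The plan is to follow any psh function down a nested sequence of boxes along the curve, in such a way that the total decrease in its supremum is finite.

For $s+r\le1$ and $(x,y)\in\mathbb C\times\mathbb C^q$, define the rescaled path and the affine map

$$\beta^{s,r}(v):=r^{-1/2}\{\beta(s+rv)-\beta(s)\},\qquad\Psi^\beta_{s,r}(x,y):=\Gamma_\beta(s)+\big(rx,\ rx\beta(s)+r^{3/2}y\big).$$

Direct substitution gives

$$\Gamma_\beta(s+rv)=\Psi^\beta_{s,r}(\Gamma_{\beta^{s,r}}(v)),\qquad\Psi^\beta_{s,r}\circ\Psi^{\beta^{s,r}}_{s',r'}=\Psi^\beta_{s+rs',rr'}.\tag{8}$$

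Let $P_\rho:=\{|x|<\rho,\ \max_i|y_i|<\rho^{3/2}\}$, and define the box $Q_\beta(s,r):=\Psi^\beta_{s,r}(P_1)$. Then $\Psi^\beta_{s,r}(P_2)=Q_\beta(s,2r)$. Under Wiener measure, paths rescaled from non-overlapping intervals are independent Brownian motions.

**Lemma 4.** *Almost every Brownian path has the following property. For every holomorphic $f\not\equiv0$ on a ball in $\mathbb C^{1+q}$, the set of $s$ at which $\Gamma_\beta(s)$ is a zero of $f$ has Lebesgue measure zero.*

*Proof.* For $s<1$ and large $n$, let

$$D_n(s):=\min_{w\in\mathbb R^q,\,|w|=1}\int_0^1\min\{1,|w'\beta^{s,1/n}(v)|\}\,dv.$$

Its distribution depends on neither $n$ nor $s$. It is almost surely positive, because a Brownian path does not lie in a hyperplane. By Fatou's lemma, $\mathrm P(D_n(s)\to0)=0$. By Fubini's theorem, almost every path satisfies $D_n(s)\not\to0$ for almost every $s$. Fix such a path.

Suppose that $f\circ\Gamma_\beta$ vanishes on a set of positive measure. At each point, $f$ vanishes to finite order. Hence there is a partial derivative $g$ of $f$, possibly $f$ itself, such that $g=0$ and $\nabla g\ne0$ at $\Gamma_\beta(s)$ for all $s$ in a set $S$ of positive measure.

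The derivative of $g\circ\Gamma_\beta$ is $c_0(s)+c(s)'\beta(s)$, where $c_0=\partial_xg\circ\Gamma_\beta$ and $c=\partial_yg\circ\Gamma_\beta$ are continuously differentiable. This derivative vanishes at each non-isolated point of $S$. After removing countably many points, we may assume that it vanishes on $S$. Then $c\ne0$ on $S$, since otherwise $\nabla g$ would vanish.

Take a density point $s\in S$ with $D_n(s)\not\to0$. For $s'\in S$ near $s$,

$$c(s)'\{\beta(s')-\beta(s)\}=-\{c_0(s')-c_0(s)\}-\{c(s')-c(s)\}'\beta(s')=O(|s'-s|).$$

Let $w$ be a nonzero real or imaginary part of $c(s)$, normalized to length one. Then $|w'\beta^{s,1/n}(v)|=O(n^{-1/2})$ on a set of $v\in[0,1]$ whose measure tends to one. So $D_n(s)\to0$, a contradiction. ∎

By inner regularity, choose a compact set $\mathcal K$ of paths that has Wiener measure at least $7/8$ and whose members all have the property in Lemma 4. These paths are uniformly bounded. Hence there are $\tau,r_0\in(0,1/2)$ such that $Q_\beta(s,r_0)$ has closure in $P_1$ for all $\beta\in\mathcal K$ and $s\le\tau$. Define

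$$\mathcal U:=\{u\text{ psh on }P_2:\ u\le0,\ \sup\nolimits_{P_1}u\ge-1\}.$$

**Lemma 5.** *For all large integers $N$ the following holds. For every $\beta\in\mathcal K$ and $u\in\mathcal U$, more than half of the integers $0\le k<\lfloor\tau N\rfloor$ satisfy*

$$\sup_{Q_\beta(k/N,1/N)}u\ge-\log N,\qquad\sup_{Q_\beta(k/N,2/N)}u-\sup_{Q_\beta(k/N,1/N)}u\le\tfrac12.\tag{9}$$

*Proof.* Suppose that the claim fails for $(N_j,\beta_j,u_j)$, with $N_j\to\infty$. By compactness and (F4), we may assume that $\beta_j\to\beta\in\mathcal K$ uniformly, and that $u_j\to u$ in $L^1_{loc}(P_2)$, where $u\not\equiv-\infty$ is psh and $u\le0$.

By (F5) and Lemma 4, the Lelong number of $u$ at $\Gamma_\beta(s)$ is zero for almost every $s\in[0,\tau]$. The box $Q_\beta(s,r)$ contains a ball around $\Gamma_\beta(s)$ whose radius is a constant times $r^{3/2}$. So, for almost every $s$, we have $(\sup_{Q_\beta(s,r)}u)/\log r\to0$ as $r\to0$. We can thus fix $r\le r_0^2$ such that

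$$O:=\Big\{s\in[0,\tau]:\sup_{Q_\beta(s,r)}u>\tfrac14\log r\Big\}$$

has measure greater than $\tau/2$.

Let $s\in O$. By the sub-mean-value property, $Q_\beta(s,r)$ contains a closed ball on which the average of $u$ exceeds $\frac14\log r$. This ball lies in $Q_\beta(s',r)$ and in $Q_{\beta_j}(s',r)$ for all $s'$ near $s$ and all large $j$. The averages of $u_j$ over it converge to that of $u$. It follows that $O$ is relatively open, so it contains a finite union $O'$ of closed intervals of total length greater than $\tau/2$. By compactness of $O'$, for all large $j$,

$$\sup_{Q_{\beta_j}(s,r)}u_j>\tfrac14\log r\qquad\text{for every }s\in O'.$$

Fix such $j$ and $s$, and put $\varphi(\ell):=\sup_{Q_{\beta_j}(s,e^\ell)}u_j$ for $\ell\le\log r_0$. After an affine change of variables, these boxes are concentric polydiscs with radii $e^\ell$ and $e^{3\ell/2}$. By (F5), $\varphi$ is convex and nondecreasing. It is also nonpositive.

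Since $\log r_0-\log r\ge\frac12|\log r|$, the average slope of $\varphi$ on $[\log r,\log r_0]$ is at most $1/2$. By convexity, every slope to the left of $\log r$ is at most $1/2$. If $2/N_j\le r$, this gives

$$\varphi(\log(2/N_j))-\varphi(\log(1/N_j))\le\tfrac12\log2,\qquad\varphi(\log(1/N_j))\ge-\tfrac12\log N_j.$$

So (9) holds whenever $k/N_j\in O'$. For large $j$, this accounts for more than half of the values of $k$, which is a contradiction. ∎

**Lemma 6.** *If $\beta$ is a standard Brownian motion, then $\Gamma_\beta([0,1])$ is almost surely not pluripolar.*

*Proof.* Fix $N$ as in Lemma 5, with $m:=\lfloor\tau N\rfloor\ge32$ and $2/N\le r_0$. Call the $m$ paths $\beta^{k/N,1/N}$, $0\le k<m$, the *children* of $\beta$.

Let $\mathcal K_0$ be the set of all paths. Let $\mathcal K_{n+1}$ consist of the paths in $\mathcal K$ that have at least $m/2$ children in $\mathcal K_n$. These Borel sets decrease with $n$. Suppose that $\mathrm P(\mathcal K_n)\ge3/4$. The children are independent, so by Chebyshev's inequality fewer than $m/2$ of them lie in $\mathcal K_n$ with probability at most $4/m\le1/8$. Thus $\mathrm P(\mathcal K_{n+1})\ge7/8-1/8=3/4$.

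It follows that $\mathcal K_\infty:=\bigcap_n\mathcal K_n$ has probability at least $3/4$. Each of its members lies in $\mathcal K$ and has at least $m/2$ children in $\mathcal K_\infty$.

Let $\beta\in\mathcal K_\infty$, and suppose that a psh function $u\not\equiv-\infty$ on $\mathbb C^{1+q}$ equals $-\infty$ on $\Gamma_\beta([0,1])$. After subtracting a constant and multiplying by a positive constant, we may assume that $u\in\mathcal U$. By Lemma 5, some $k$ satisfies (9) and has its child in $\mathcal K_\infty$. Put

$$a_0:=\sup_{Q_\beta(k/N,2/N)}u,\qquad u_1:=2\big(u\circ\Psi^\beta_{k/N,1/N}-a_0\big).$$

By (9), $a_0\ge-\log N$ and $u_1\in\mathcal U$. Repeat the step with the child and $u_1$, and continue. By (8), we obtain a convergent sequence $s_n\to s_\infty\in[0,1]$, constants $a_i\ge-\log N$ and functions $u_n\in\mathcal U$ such that

$$u\circ\Psi^\beta_{s_n,N^{-n}}=\sum_{i<n}2^{-i}a_i+2^{-n}u_n\qquad\text{on }P_2.$$

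The supremum of $u$ over $Q_\beta(s_n,N^{-n})$ is therefore at least $-2\log N-1$. These boxes shrink to the point $\Gamma_\beta(s_\infty)$. Upper semicontinuity gives $u(\Gamma_\beta(s_\infty))\ge-2\log N-1$, a contradiction.

Finally, the paths $\beta^{2^{-i},2^{-i}}$, $i\ge1$, are independent Brownian motions. Almost surely one of them lies in $\mathcal K_\infty$. By (8), $\Gamma_\beta([0,1])$ then contains an invertible affine image of a non-pluripolar set. ∎

**Proof of Proposition 1.** In case (i), $\Lambda(t)\ne\Lambda(\mathcal T)$. So $\Lambda([t,\mathcal T])$ contains a nondegenerate interval, and (F1) applies.

In case (ii), the graph $\{(s,\Lambda(s)):s_0\le s\le s_1\}$ is an invertible affine image of $\Gamma_\beta([0,1])$ with $q=R$. Here the law of $\beta$ is absolutely continuous with respect to Wiener measure. By Lemma 6, the graph is almost surely not pluripolar. If a psh function $u(y)\not\equiv-\infty$ were $-\infty$ on $\Lambda([s_0,s_1])$, then $(x,y)\mapsto u(y)$ would be $-\infty$ on the graph, which is impossible.

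If $F_1\equiv1$, then $\Lambda([s_0,s_1])$ is itself an invertible affine image of $\Gamma_\beta([0,1])$ with $q=R-1$, and Lemma 6 applies directly. ∎
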